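# UAV-assisted Unbiased Hierarchical Federated Learning: Stability Limits and the Price of Inverse-Probability Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning (HFL) over unreliable links can be made unbiased by dividing each received update by the success probability of its link. The resulting weights can be large and can destabilize training. This paper asks how much of that instability is forced by the channel and how much is due to inverse-probability weighting (IPW). For smooth convex losses and one edge round per global round, we determine the largest stable server rate of IPW and of the best unbiased rule, linear or not. We then compare the two on trees of independent links. The worst-case ratio is exactly $e/(e-1)$ for one tier and lies between $1.985$ and $1.992$ for the two-tier network assisted by unmanned aerial vehicles (UAVs). Its supremum over all depths is exactly $8$. For any number of edge rounds, we show that IPW is stable whenever some tierwise unbiased linear scheme is, provided that the edge and global rates are each multiplied by $1-1/e$. Neither factor can be improved.

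**Index Terms.** Hierarchical federated learning, unbiased aggregation, mean-square stability, percolation on trees, UAVs.

## I. Introduction

Learning at the wireless edge relies on relays that collect model updates from devices far from the base station (BS). UAVs are attractive relays because they often have line-of-sight links to the ground. Each additional hop, however, is another place where an update can be lost, and averaging only the surviving updates favors well-connected devices.

Zhagypar *et al.* [1] remove this bias by applying IPW twice, at the UAVs and at the BS. The two corrections multiply, and one backhaul failure erases a whole cluster. IPW also ignores which other packets have arrived. One might therefore expect a better unbiased rule to tolerate much larger steps, with an advantage that compounds from tier to tier. We show that the advantage stays bounded at every depth, and we determine its size.

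### A. Related Work

IPW is the Horvitz–Thompson estimator [2]. It was combined with stochastic geometry for federated learning in [3] and extended to two tiers in [1]. The convergence theorem of [1] assumes bounded gradients, and its learning-rate condition does not involve the channel.

Sufficient step sizes under general sampling are derived in [4], [5]. The authors of [6] optimize unbiased weights against an upper bound on the complexity of SAGA. The exact mean-square threshold of uniform mini-batch SGD on a given quadratic is found in [7]. In survey sampling, a centered Horvitz–Thompson estimator has minimax variance for bounded outcomes when inclusions are pairwise independent [8], a property that a shared backhaul destroys. These works do not give a stability limit over all unbiased rules or compare IPW with such a limit.

For one tier, FedAVOT [9] constructs unbiased convex weights by Sinkhorn scaling under a Hall-type condition. Similar conditions appear in auction theory [10] and in contention resolution [11]. Section III adapts this construction. What is new there is that it also serves as the optimal benchmark: no signed or nonlinear rule does better.

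Our comparison uses the electrical description of percolation on trees due to Lyons [12], [13]. After our reduction, the upper bound $8$ follows from his theorem and Maz'ya's capacitary inequality [14]. To our knowledge, its sharpness, the finite-depth constants, and the comparison for several edge rounds are new.

### B. Contributions and Organization

- We derive the exact stability condition of every unbiased linear rule, and the exact limit over all unbiased rules, for any number of local steps (Theorem 1).
- We bound the loss of IPW by a constant that depends only on the depth. The constant is sharp for one tier and for unbounded depth, and is determined to two decimals for two tiers (Theorem 2).
- We prove a sharp tier-by-tier comparison for arbitrary aggregation periods (Theorem 3), and extend the upper bounds to UAVs that interfere on the backhaul (Corollary 1).

Section II gives the system model and Section III the benchmark algorithm. Section IV derives the stability limits, which Section V compares. Section VI gives a numerical example, and Section VII concludes.

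## II. System Model

### A. Network and Channel Model

The network is a finite tree whose root $o$ is the BS and whose leaves form the device set $\mathcal K$. The architecture of [1] has depth two. We write $v^-$ for the parent of $v$, $\mathcal K_v$ for the devices at or below $v$, and $k\wedge l$ for the last common node of the paths from $o$ to $k$ and $l$. For a vector $y$ indexed by devices, $y(A)=\sum_{k\in A}y_k$.

The deployment is fixed and its channel statistics are known. The link from $v$ to $v^-$ has success indicator $\xi_v$ with mean $P_v\in(0,1]$. For an edge link, success covers both the download and the upload. Different rounds are independent.

Let $S$ be the set of devices whose whole path succeeds, and put
$$h(A)=\mathbb P(S\cap A\neq\emptyset).$$
Let $\pi_v>0$ be the probability that the path from $v$ to $o$ succeeds. Sections III and IV allow any dependence among the links of a round.

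### B. Aggregation Rules

Device $k$ has a weight $p_k>0$, with $p(\mathcal K)=1$, and a convex loss $F_k:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. We assume $n\ge3$. Starting from $w$, the device takes $E$ gradient steps of size $\eta\in(0,2/L]$, reaches $w_k$, and reports $\Delta_k(w)=w-w_k$.

Until Section V-B, the global period $G$ equals $E$, which is the default setting of [1]. The BS applies a rule $\Psi$ with server rate $\eta_g>0$:
$$w^+=w-\eta_g\Psi\big((\Delta_k(w))_{k\in S}\big).$$

**Definition 1.** A *rule* is any function of the delivered updates, the link states, and independent auxiliary randomness. It is *unbiased* if its mean is $\sum_kp_kg_k$ for every fixed family of updates $(g_k)$. It is *linear* if it equals $\sum_ka_kg_k$, where the real, square-integrable weights $a_k$ do not depend on the updates and vanish for $k\notin S$.

The two aggregation steps of [1] combine into $\eta_g=1$ and the IPW weights
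$$a^\circ_k=p_k\mathbb 1\{k\in S\}/\pi_k .$$

### C. Stability

**Definition 2.** A global round is *stable* if
$$\mathbb E\|w^+-w'^+\|^2\le\|w-w'\|^2$$
for all starting points $w,w'$ and all convex $L$-smooth losses. The two runs use the same losses and the same randomness.

This is the mean-square form of the nonexpansiveness used in [15]. It means that training does not amplify a perturbation of the model. It will be governed by
$$\Lambda(a)=\max_{x\ne0}\frac{\mathbb E(\sum_ka_kx_k)^2}{\sum_kp_kx_k^2},\qquad \Lambda^*=\max_{A\neq\emptyset}\frac{p(A)}{h(A)}\ge 1 .$$

## III. Calibrated Unbiased HFL

Our benchmark is hierarchical averaging with the sample counts replaced by calibrated counts $z_k$.

**Lemma 1.** For every $c\in(0,1/\Lambda^*)$, there are $z_k>0$ such that
$$a_k=\frac{z_k\mathbb 1\{k\in S\}}{c\,(1+z(S))}$$
is an unbiased rule with $\Lambda(a)\le1/c$. Moreover, some unbiased linear rule depending only on $S$ has $\Lambda(a)\le\Lambda^*$.

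*Proof:* Let $J(s)=\mathbb E\log(1+\sum_{k\in S}e^{s_k})-c\sum_kp_ks_k$. The first term is at least
$$\int_0^\infty h(\{k:s_k>x\})\,dx\ge\frac1{\Lambda^*}\sum_kp_k\max(s_k,0).$$
Hence $J(s)\to\infty$ as $\|s\|\to\infty$, and $J$ has a minimizer. With $z_k=e^{s_k}$, the equation $\nabla J=0$ says that $\mathbb Ea_k=p_k$.

Since $a_k\ge0$ and $\sum_ka_k\le1/c$, we have $(\sum_ka_kx_k)^2\le c^{-1}\sum_ka_kx_k^2$. Taking expectations gives $\Lambda(a)\le1/c$. The weights remain bounded as $c\uparrow1/\Lambda^*$, so a subsequential limit proves the last claim. ∎

**Algorithm 1** (one round, with $\eta_g=c$).

1. Each device $k$ sends the pair $(z_kw_k,z_k)$.
2. Each relay forwards the sum of the pairs that it decodes.
3. The BS adds the pairs that it decodes, obtaining $(W,Z)$, and sets $w^+=(w+W)/(1+Z)$.

Each packet carries one extra scalar. Calibration requires the joint law of all the links, whereas IPW requires only their individual success probabilities when they are independent.

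## IV. Stability Limits Derivation

Local training enters through
$$\alpha_1=\frac{\eta L}{2},\qquad \alpha_E=\frac{E\alpha_1}{1+(E-1)\alpha_1}.$$
Part (i) of the next lemma is the composition bound for averaged maps [16]. Part (ii) shows that it is tight for repeated steps on a single loss.

**Lemma 2.** Let $\delta=w-w'\neq 0$ and $r=\Delta(w)-\Delta(w')$, where $\Delta$ is the update of one device.

(i) Every convex $L$-smooth loss satisfies $\|r\|^2\le2\alpha_E\langle r,\delta\rangle$.

(ii) Identify a plane containing $\delta$ with $\mathbb C$. For each real $\varphi$, some convex $L$-smooth loss gives $r=(1-\zeta^E)\delta$, where $\zeta=1-\alpha_1+\alpha_1e^{-i\varphi}$. As $\varphi\to0$, we have $r=(iE\alpha_1\varphi+O(\varphi^2))\delta$, and (i) is an equality up to $O(|\varphi|^3)\|\delta\|^2$.

*Proof:* See Appendix A. ∎

**Theorem 1 (Stability limits).** Let $G=E$.

(a) An unbiased linear rule $a$ is stable if and only if $\eta_g\alpha_E\Lambda(a)\le1$.

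(b) A stable unbiased rule exists if and only if $\eta_g\alpha_E\Lambda^*\le1$.

*Proof:* See Appendix B. ∎

The converse in (b) covers nonlinear rules that see every delivered update separately. Since calibrated averaging approaches this limit, merging packets at the relays does not lower it.

For $E=1$, exceeding the limit makes every unbiased linear rule diverge on a quadratic problem. Let $A$ attain $\Lambda^*$, and take $F_k=L\|w\|^2/2$ on $A$ and $F_k=0$ elsewhere. By Cauchy–Schwarz, each round multiplies $\mathbb E\|w\|^2$ by at least
$$1+\eta_g\eta L\,p(A)(\eta_g\eta L\Lambda^*-2)>1.$$

## V. Performance Analysis

### A. One Edge Round per Global Round

By Theorem 1, the best unbiased rule tolerates a server rate exactly $\Lambda(a^\circ)/\Lambda^*$ times that of IPW.

Under arbitrary dependence, this ratio is unbounded. Take $N$ equally weighted devices, and let $S=\mathcal K$ with probability $1/N$ and be a uniform singleton otherwise. Then $\Lambda^*=1$ and $\Lambda(a^\circ)\ge N/4$.

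Shared relays also correlate the devices, but the outcome is different. Let $\kappa_d$ be the supremum of $\Lambda(a^\circ)/\Lambda^*$ over all trees of depth at most $d$ with independent links, all success probabilities, and all data weights. Define
$$b_0=1,\qquad b_d=\frac{b_{d-1}}{1-e^{-b_{d-1}}}.$$
Thus $b_1=e/(e-1)$, $b_2=1.9913\ldots$, and $b_3=2.306\ldots$.

**Theorem 2 (Price of IPW).** For every $d\ge1$, we have $\kappa_d\le\min\{b_d,8\}$. Moreover,
$$\kappa_1=\frac e{e-1},\qquad 1.985<\kappa_2<1.992,\qquad \lim_{d\to\infty}\kappa_d=8 .$$

*Proof:* See Appendix D. ∎

In particular, if any unbiased rule is stable on a two-tier network of independent links, then IPW is stable at half its server rate.

The proof turns the comparison into a maximal inequality. Put $R_o=1$ and $R_v=(1-P_v)/\pi_v$ for $v\neq o$. For a function $f$ on the nodes, set $df_o=f_o$ and $df_v=f_v-f_{v^-}$. Call $f$ *admissible* if all $df_v\ge0$, with $df_v=0$ whenever $R_v=0$. Define
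$$D(f)=\sum_{v:R_v>0}\frac{(df_v)^2}{R_v},\qquad M(f)=\max_{k\in S}f_k,$$
with $M(f)=0$ when $S$ is empty.

**Lemma 3.** The number $\kappa_d$ is the least $\kappa$ such that
$$\mathbb EM(f)^2\le\kappa D(f)\tag{1}$$
for every admissible $f$ on every tree of depth at most $d$ with independent links.

*Proof:* See Appendix C. ∎

### B. Arbitrary Aggregation Periods

Consider two tiers with independent links and $G=\gamma E$, and put $\bar p_u=p(\mathcal K_u)$. Each UAV starts from $v_u=w$ and performs $\gamma$ edge rounds, after which the BS aggregates:
$$v_u\leftarrow v_u-\eta_e\sum_{k\in\mathcal K_u}a_k\Delta_k(v_u),\qquad w^+=w-\eta_g\sum_ua_u(w-v_u).$$

In a *tierwise unbiased scheme*, each aggregator's weights are real functions of the current states of its incoming links. They vanish on failed links and satisfy $\mathbb Ea_k=p_k/\bar p_u$ and $\mathbb Ea_u=\bar p_u$. The algorithm of [1] uses IPW at both tiers with $\eta_e=\eta_g=1$.

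In this subsection, Definition 2 allows the losses to change between edge rounds, as mini-batch losses do. They may depend on the earlier link states of their cluster.

**Theorem 3 (Tier-by-tier comparison).** Let $E$ and $\gamma$ be arbitrary. If some tierwise unbiased scheme is stable at positive rates $(\eta_e,\eta_g)$, then IPW is stable at the rates
$$\big((1-e^{-1})\eta_e,\ (1-e^{-1})\eta_g\big).$$
The statement becomes false if either factor is increased, even if the other is replaced by an arbitrarily small positive constant.

*Proof:* See Appendix E. ∎

### C. Backhaul Interference

In [1], several UAVs may share a resource block (RB), which makes their backhaul links dependent. Fix the RB assignment and let the received powers at the BS be independent. A packet is decoded when its signal-to-interference-plus-noise ratio exceeds $\theta>0$. The edge links remain independent of one another and of the backhaul.

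**Corollary 1.** Put $K=1$ if at most two UAVs share each RB, and $K=\lceil1/\theta\rceil$ otherwise. For $G=E$, we have $\Lambda(a^\circ)\le(1+Kb_1)\Lambda^*$. For $G=\gamma E$, the first assertion of Theorem 3 holds with the global rate $\eta_g/(1+K)$.

*Proof:* See Appendix F. ∎

## VI. Numerical Results

We evaluate the formulas for ten UAVs with five devices each, equal data weights, and independent links. The backhaul and edge success probabilities are $0.35$ and $0.76$, close to the averages reported in [1].

By symmetry, the constant vector attains $\Lambda(a^\circ)$, so
$$\Lambda(a^\circ)=1+\frac{1/0.35-1}{10}+\frac{1/0.76-1}{50\times0.35}\approx1.204 .$$
The average of the delivered updates, divided by $h(\mathcal K)$, is unbiased here. It follows that $\Lambda^*=1/h(\mathcal K)\approx1.014$. The best rule therefore admits a server rate about 19% above that of IPW.

If the server rate is fixed at $\eta_g=1$, as in [1], Theorem 1 becomes
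$$\eta L\le\frac{2}{1+E(\Lambda-1)}.$$

**Table I.** Largest stable $\eta L$ at $\eta_g=1$.

| $E$ | 1 | 2 | 10 | 50 |
|---|---|---|---|---|
| IPW | 1.66 | 1.42 | 0.66 | 0.18 |
| Best unbiased rule | 1.97 | 1.95 | 1.76 | 1.19 |

The gap in Table I widens with $E$. Reducing the server rate of IPW to $0.84$ makes it stable at every local rate in the second row. The server rate is thus the effective parameter for absorbing the cost of IPW.

## VII. Conclusion

We determined the stability limit of unbiased aggregation over unreliable links and measured how far IPW falls below it. On trees of independent links, IPW loses a factor of at most $e/(e-1)$ with one tier, less than $2$ with two tiers, and at most $8$ at any depth. With arbitrary periods, damping each of the two tiers by $1-1/e$ suffices and is best possible.

These are worst-case statements for convex losses. The exact values of $\kappa_d$ for finite $d\ge2$ remain open, as does a version of Theorem 3 for losses that stay fixed across edge rounds.

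## References

[1] R. Zhagypar, N. Kouzayha, H. ElSawy, H. Dahrouj, and T. Y. Al-Naffouri, "UAV-assisted unbiased hierarchical federated learning: Performance and convergence analysis," arXiv:2407.07739, 2024.

[2] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, 1952.

[3] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," *IEEE Trans. Commun.*, 2021.

[4] R. M. Gower *et al.*, "SGD: General analysis and improved rates," *ICML*, 2019.

[5] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A general theory for client sampling in federated learning," arXiv:2107.12211.

[6] X. Qian, Z. Qu, and P. Richtárik, "SAGA with arbitrary sampling," *ICML*, 2019.

[7] R. Mulayoff and T. Michaeli, "Exact mean square linear stability analysis for SGD," *COLT*, 2024.

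[8] P. M. Aronow and P. Lopatto, "Minimax unbiased estimation for finite populations with bounded outcomes," arXiv:2605.20572, 2026.

[9] H. Rahimi and D. Kalogerias, "FedAVOT: Exact distribution alignment in federated learning via masked optimal transport," arXiv:2509.14444, 2025.

[10] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, 1991.

[11] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of $1-1/e$," *FOCS*, 2006.

[12] R. Lyons, "Random walks, capacity and percolation on trees," *Ann. Probab.*, 1992.

[13] I. Benjamini, R. Pemantle, and Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, 1995.

[14] V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.

[15] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

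[16] N. Ogura and I. Yamada, "Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping," *Numer. Funct. Anal. Optim.*, 2002.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

## Appendix

### A. Proof of Lemma 2

Let $\delta_j$ be the difference between the two runs after $j$ local steps, and put $r_j=\delta_j-\delta_{j+1}$. Cocoercivity of the gradient gives $\|r_j\|^2\le2\alpha_1\langle r_j,\delta_j\rangle$. Hence
$$2\langle r,\delta\rangle-\|r\|^2=\|\delta_0\|^2-\|\delta_E\|^2\ge\Big(\frac1{\alpha_1}-1\Big)\sum_{j<E}\|r_j\|^2\ge\Big(\frac1{\alpha_1}-1\Big)\frac{\|r\|^2}E .$$
This proves (i).

For (ii), prescribe $\delta_j=\zeta^j\delta$. Then $\|r_j\|^2=2\alpha_1\langle r_j,\delta_j\rangle$, so the first inequality above is an equality. Also $r_j=(i\alpha_1\varphi+O(\varphi^2))\delta$, so the second is an equality up to $O(|\varphi|^3)\|\delta\|^2$.

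It remains to realize these differences with one loss. By [17, Theorem 4], finitely many triples $(y_a,g_a,F_a)$ of points, gradients and values come from a convex $L$-smooth function if and only if
$$F_a-F_b-\langle g_b,y_a-y_b\rangle\ge\frac{\|g_a-g_b\|^2}{2L}\quad\text{for all }a,b.\tag{2}$$
Choose $y_0$ orthogonal to the plane and put $y_j=(1-\eta L/4)^jy_0$. For $0\le j<E$ and $\sigma\in\{0,1\}$, use the triples
$$\Big(y_j+\sigma\delta_j,\ \ \frac L4y_j+\frac{\sigma r_j}\eta,\ \ \frac L8\|y_j\|^2+\frac{\sigma\|r_j\|^2}{2L\eta^2}\Big).$$
Two triples with the same $j$ satisfy (2) with equality. For indices $j\ne l$, the slack in (2) is $\frac{3L}{32}\|y_j-y_l\|^2$ plus a term independent of $y_0$. Thus (2) holds when $\|y_0\|$ is large.

A gradient step maps $y_j+\sigma\delta_j$ to $y_{j+1}+\sigma\delta_{j+1}$. Translating the loss so that $y_0$ moves to $w'$ completes the proof.

### B. Proof of Theorem 1

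Let $r_k=\Delta_k(w)-\Delta_k(w')$, and let $\Psi,\Psi'$ be the outputs of the rule in the two runs. By unbiasedness, the stability inequality is
$$\eta_g\mathbb E\|\Psi-\Psi'\|^2\le2\sum_kp_k\langle r_k,\delta\rangle.\tag{3}$$
For a linear rule, the left side is at most $\eta_g\Lambda(a)\sum_kp_k\|r_k\|^2$. Lemma 2(i) then gives sufficiency in (a), and Lemma 1 gives sufficiency in (b).

For necessity, fix a real vector $x$. Apply Lemma 2(ii) with $\delta=1$ and $\varphi_k=\varepsilon x_k/(E\alpha_1)$. Then $r_k=i\varepsilon x_k+O(\varepsilon^2)$, and the right side of (3) is $\varepsilon^2\sum_kp_kx_k^2/\alpha_E+O(\varepsilon^3)$. For a linear rule, dividing (3) by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ proves (a).

For a general rule, take $x=\mathbb 1_A$, so that $r_k=0$ outside $A$. The difference $\Psi-\Psi'$ vanishes when $S\cap A=\emptyset$, and its mean is $\sum_kp_kr_k$. Cauchy–Schwarz gives
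$$\mathbb E\|\Psi-\Psi'\|^2\ge\frac{\|\sum_kp_kr_k\|^2}{h(A)}=\frac{\varepsilon^2p(A)^2}{h(A)}+O(\varepsilon^3).$$
Thus (3) forces $\eta_g\alpha_Ep(A)\le h(A)$ for every $A$.

### C. Proof of Lemma 3

The $R_v$ along the path from $o$ to a node $v$ sum to $1/\pi_v$. Therefore
$$\mathcal E(y):=\mathbb E\Big(\sum_{k\in S}\frac{y_k}{\pi_k}\Big)^2=\sum_{k,l}\frac{y_ky_l}{\pi_{k\wedge l}}=\sum_vR_v\,y(\mathcal K_v)^2 .$$
For admissible $f$, we have $\sum_ky_kf_k=\sum_vy(\mathcal K_v)\,df_v$. Hence
$$\Big(\sum_ky_kf_k\Big)^2\le\mathcal E(y)D(f).\tag{4}$$
Write $A_s=\{k:f_k>s\}$, so that $\mathbb EM(f)^2=\int_0^\infty2s\,h(A_s)\,ds$.

Suppose that (1) holds. The kernel of $\mathcal E$ has positive entries, so $\Lambda(a^\circ)$ is attained at some $x\ge0$. Put $y_k=p_kx_k$ and $df_v=R_vy(\mathcal K_v)$. Then $f$ is admissible and $\sum_ky_kf_k=D(f)=\mathcal E(y)$. Moreover,
$$\sum_kp_kf_k^2=\int_0^\infty2s\,p(A_s)\,ds\le\Lambda^*\,\mathbb EM(f)^2\le\kappa\Lambda^*\mathcal E(y).$$
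Since $\mathcal E(y)^2\le(\sum_kp_kx_k^2)(\sum_kp_kf_k^2)$, we get $\Lambda(a^\circ)\le\kappa\Lambda^*$.

Conversely, take an admissible $f\neq0$. Let $\mu_k$ be the probability that $k$ maximizes $f$ over $S$, with ties broken in a fixed order. Then $\mu(A)\le h(A)$, so the weights $p=\mu/\mu(\mathcal K)$ satisfy $\Lambda^*\le1/\mu(\mathcal K)$. Applying (4) with $y_k=p_kf_k$ gives
$$\Lambda(a^\circ)\ge\frac{\sum_kp_kf_k^2}{D(f)}=\frac{\mathbb EM(f)^2}{\mu(\mathcal K)D(f)}\ge\Lambda^*\frac{\mathbb EM(f)^2}{D(f)}.$$
Zero weights are handled by continuity in $p$, since $\Lambda(a^\circ)$ is the top eigenvalue of the matrix $(\sqrt{p_kp_l}/\pi_{k\wedge l})$.

### D. Proof of Theorem 2

*D.1: A scalar inequality.* Let $t>1$, $0\le P<1$ and $\tau\ge0$, and let $T:[0,\infty)\to[0,1]$ be measurable. Put $H=-\log(1-T)$ and $g(t)=t\log\frac t{t-1}$. We claim that
$$\int_0^\infty2x\int_0^{T(x)}\frac{du}{1-Pu}\,dx\le\frac{g(t)\,\tau^2}{1-P}+t\int_\tau^\infty2(x-\tau)H(x)\,dx.\tag{5}$$
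We may assume that the last integral is finite. Since $H=\int_0^Tdu/(1-u)$, the left side minus the last term is at most
$$\int_0^1\!\int_0^\infty2\Big[\frac x{1-Pu}-\frac{t(x-\tau)_+}{1-u}\Big]_+dx\,du=\int_0^1\frac{\tau^2\,du}{1-Pu-(1-u)/t}.$$
Here the inner integral is twice the area of a triangle. The last denominator is at least $(1-P)(1-(1-u)/t)$, and integrating in $u$ proves (5).

For $j\ge1$, the choice $t=b_j/b_{j-1}$ gives $t/(t-1)=e^{b_{j-1}}$, and hence $g(t)=b_j$.

*D.2: The bound $b_d$.* Fix an admissible $f$. Let $T_v(x)$ be the probability that some $k\in\mathcal K_v$ with $f_k>x$ is joined to $v$ by successful links. Put
$$H_v=-\log(1-T_v),\qquad I_v=\int_{f_v}^\infty2(x-f_v)H_v(x)\,dx.$$
Set $D_v=0$ at the leaves and, summing over the children $c$ of $v$,
$$D_v=\sum_c\Big[\frac{P_c}{1-P_c}(df_c)^2+P_cD_c\Big].\tag{6}$$
The first term is read as zero when $P_c=1$. Then $D(f)=f_o^2+D_o$.

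We show by induction that $I_v\le b_jD_v$ whenever $v$ is not a leaf and its subtree has depth at most $j+1$. Independence gives $H_v=\sum_c-\log(1-P_cT_c)$. It therefore suffices to bound the contribution of each child to $I_v$ by $b_j$ times its term in (6).

- If $c$ is a leaf, it contributes $-\log(1-P_c)(df_c)^2\le\frac{P_c}{1-P_c}(df_c)^2$, or zero when $P_c=1$. This also settles $j=0$.
- If $c$ is not a leaf and $P_c=1$, then $df_c=0$, and $c$ contributes $I_c\le b_{j-1}D_c\le b_jD_c$.
- Otherwise, apply (5) with $T(x)=T_c(f_v+x)$, $P=P_c$, $\tau=df_c$ and $t=b_j/b_{j-1}$, and multiply by $P_c$. The contribution is at most $b_j\frac{P_c}{1-P_c}(df_c)^2+tP_cI_c$, and $tI_c\le b_jD_c$.

Finally, apply (5) at the root with $P=0$, $\tau=f_o$ and $t=b_d/b_{d-1}$:
$$\mathbb EM(f)^2\le b_df_o^2+tI_o\le b_dD(f).$$

*D.3: The bound $8$.* Let $\operatorname{Cap}(A)$ be the maximum of $y(A)^2/\mathcal E(y)$ over nonzero $y\ge0$ supported on $A$. Lyons' theorem [12] (see also [13, Theorem 4.1]) states that $h(A)\le2\operatorname{Cap}(A)$. We combine it with the classical equilibrium-measure proof of the capacitary inequality.

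Let $e^A$ minimize $\mathcal E(y)-2y(A)$ over $y\ge0$ supported on $A$. Then $e^A(A)=\operatorname{Cap}(A)$, and the potential $U(k)=\sum_le^A_l/\pi_{k\wedge l}$ equals $1$ on the support of $e^A$.

We also have $U\le1$ everywhere. Indeed, $U(k)$ is the sum of $R_ve^A(\mathcal K_v)$ along the path to $k$, and the nonzero terms all lie on the path to one point of the support. Consequently, the bilinear form of $\mathcal E$ satisfies
$$\mathcal E(e^A,e^B)\le\min\{\operatorname{Cap}(A),\operatorname{Cap}(B)\}.$$

Put $y=\int_0^\infty e^{A_s}ds$ and $I=\int_0^\infty s\operatorname{Cap}(A_s)\,ds$, where empty sets contribute zero. Then $\mathcal E(y)\le2I$ and $\sum_ky_kf_k\ge I$. By (4), $I\le2D(f)$. Hence $\mathbb EM(f)^2\le4I\le8D(f)$.

*D.4: Sharpness of $8$.* Take a binary tree of relays with $m$ levels below the root and all link probabilities $1/2$. Attach one device to each relay by a perfect link. Let $f_o=0$, and let $f=\sqrt j$ on the relays of level $j$ and on their devices. Then
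$$D(f)=2\sum_{j=1}^m(\sqrt j-\sqrt{j-1})^2\sim\tfrac12\log m .$$
The probability $q_j$ that level $j$ is connected to the root satisfies $q_0=1$ and $q_{j+1}=q_j-q_j^2/4$. Hence $q_j\to0$ and $1/q_{j+1}-1/q_j=1/(4-q_j)$, so $q_j\sim4/j$. Therefore
$$\mathbb EM(f)^2=\sum_{j=1}^mq_j\sim4\log m,$$
and $\kappa_{m+1}\to8$.

*D.5: One tier.* Let $Q(x)=b_1(1-1/x)$, a distribution function on $[1,e]$. Take a grid $1=x_0<\dots<x_m=e$ and set $f_o=1$. For $0\le j<m$, attach a device with value $x_j$ and success probability $1-Q(x_j)/Q(x_{j+1})$.

Then $\mathbb P(M(f)\le x_j)=Q(x_{j+1})$. As the mesh tends to zero,
$$\mathbb EM(f)^2\to\int_1^ex^2\,dQ=e,\qquad D(f)\to1+\int_1^e(x-1)^2\frac{dQ}Q=e-1 .$$
Thus $\kappa_1=e/(e-1)$.

*D.6: Two tiers.* Put $s_j=e^{j-2}/2$ for $1\le j\le4$, and $(\nu_1,\nu_2,\nu_3)=(1.1,\,0.55,\,0.35)$. Let $f_o=1$, and include one device of value $1$ with a perfect path.

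For each $j\le3$, add $N$ UAVs with value $1+s_j$ and backhaul probability $\nu_j/N$. Give each of them the devices of D.5, with each value $x$ replaced by $1+s_jx$. Extend $Q$ by $0$ below $1$ and by $1$ above $e$, and put
$$H(s)=\sum_{j=1}^3\nu_j\big(1-Q(s/s_j)\big).$$
As $N\to\infty$ and the mesh tends to zero, $\mathbb P(M(f)\le1+s)\to e^{-H(s)}$ for $s\ge0$. Consequently,
$$D(f)\to1+(e-1)\sum_{j=1}^3\nu_js_j^2<2.4112,$$
$$\mathbb EM(f)^2\to(1+s_4)^2-\int_0^{s_4}2(1+s)e^{-H(s)}ds .$$

On $[0,s_1]$ we have $H=2$. On each $[s_j,s_{j+1}]$, $H$ has the form $\beta/s+\text{const}$, and
$$\int2(1+s)e^{-\beta/s}ds=e^{-\beta/s}\big(s^2+(2-\beta)s\big)-\beta(2-\beta)\mathrm E_1(\beta/s),$$
where $\mathrm E_1$ is the exponential integral. The four pieces of the integral are less than $0.055$, $0.253$, $1.995$ and $14.947$. Since $(1+s_4)^2>22.038$, we obtain
$$\kappa_2>\frac{4.788}{2.4112}>1.985 .$$

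### E. Proof of Theorem 3

Write $b=e/(e-1)$. By homogeneity, $\kappa_1=b$ implies the following for independent links into one aggregator. If positive numbers $p_k$ satisfy $p(A)\le\lambda h(A)$ for all $A$, then
$$\mathbb E\Big(\sum_k\frac{y_k\xi_k}{P_k}\Big)^2\le b\lambda\sum_k\frac{y_k^2}{p_k}\quad\text{for all real }y.\tag{7}$$
Within a cluster, $p$, $h$ and $a^\circ$ will denote the normalized weights, the hitting probabilities and the IPW weights at its UAV. Put $\bar x=\sum_kp_kx_k$ and $|x|_p^2=\sum_kp_kx_k^2$.

*E.1: A scalar criterion.* A *strategy* for cluster $u$ is a sequence of finitely valued random vectors $x_0,\dots,x_{\gamma-1}\in\mathbb R^{\mathcal K_u}$. Each is determined by the earlier link states of the cluster and by private randomness. Let $a^{(t)}$ be the weights of edge round $t$, let $\alpha=\eta_e\alpha_E$, and define
$$X_0=0,\qquad X_{t+1}=X_t+a^{(t)}\!\cdot x_t,\qquad X^u=X_\gamma,$$
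$$C_u=\sum_{t<\gamma}\mathbb E\Big[\frac{|x_t|_p^2}\alpha+2X_t\bar x_t\Big].$$
We claim that a scheme is stable if and only if all strategies satisfy
$$\eta_g\,\mathbb E\Big(\sum_ua_uX^u\Big)^2\le\sum_u\bar p_uC_u.\tag{8}$$

For two actual runs, use the same notation with the vector-valued entries $x_{t,k}=\eta_e(\Delta_k(v_u)-\Delta_k(v_u'))$. Before round $t$, the UAV models differ by $\delta-X_t$. The stability inequality reads
$$\eta_g\mathbb E\Big\|\sum_ua_uX^u\Big\|^2\le2\sum_u\bar p_u\mathbb E\langle\delta,X^u\rangle.$$
By Lemma 2(i),
$$2\mathbb E\langle\delta,X^u\rangle=\sum_t\mathbb E\big[2\langle\delta-X_t,\bar x_t\rangle+2\langle X_t,\bar x_t\rangle\big]\ge\sum_t\mathbb E\Big[\frac1\alpha\sum_kp_k\|x_{t,k}\|^2+2\langle X_t,\bar x_t\rangle\Big].\tag{9}$$
Summing (8) over the model coordinates therefore gives stability.

Conversely, take strategies without private randomness and start from $\delta=1\in\mathbb C$. In round $t$, use Lemma 2(ii) with $\varphi_k=\varepsilon x_{t,k}/(\eta_eE\alpha_1)$. The UAV models then differ by $1+O(\varepsilon)$ throughout, the actual entries are $i\varepsilon x_{t,k}+O(\varepsilon^2)$, and (9) is an equality up to $O(\varepsilon^3)$. Letting $\varepsilon\downarrow0$ gives (8). Conditioning on the private randomness and averaging covers all strategies.

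*E.2: A mixed form of (7).* Let $q,s,c\ge0$ satisfy $p(A)(q+s/h(A))\le c$ for all nonempty $A$. We claim that
$$q\bar x^2+s\,\mathbb E(a^\circ\!\cdot x)^2\le bc\,|x|_p^2.\tag{10}$$
For $s=0$, this follows from $q\le c$ and Cauchy–Schwarz.

Otherwise, put $\vartheta=s/(q+s)$ and define new link probabilities by $1/P_k'-1=\vartheta(1/P_k-1)$. Since
$$\mathbb E(a^\circ\!\cdot x)^2=\bar x^2+\sum_kp_k^2x_k^2(1/P_k-1),$$
the left side of (10) is $q+s$ times the second moment of IPW for the new links.

Let $h'$ be the new hitting probability and $o_k=P_k/(1-P_k)$. If $A$ contains no perfect link, then
$$\frac{h'(A)}{1-h'(A)}=\prod_{k\in A}\Big(1+\frac{o_k}\vartheta\Big)-1\ge\frac1\vartheta\Big(\prod_{k\in A}(1+o_k)-1\Big)=\frac1\vartheta\,\frac{h(A)}{1-h(A)} .$$
Thus $(q+s)/h'(A)\le q+s/h(A)$, which also holds when $A$ contains a perfect link. Applying (7) to the new links with $\lambda=c/(q+s)$ proves (10).

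*E.3: Simulating one IPW round.* Let $a$ be any unbiased linear rule of the cluster. We claim that for every $x$ there is a finitely valued random vector $x'$, independent of the links, with
$$\mathbb E\bar x'=\bar x,\qquad\mathbb E(a\cdot x')^2\ge\mathbb E(a^\circ\!\cdot x)^2,\qquad\mathbb E|x'|_p^2\le b|x|_p^2.\tag{11}$$

Consider all triples $(\mathbb E\bar x',\sigma,\tau)$ with $\sigma\le\mathbb E(a\cdot x')^2$ and $\tau\ge\mathbb E|x'|_p^2$. This set is convex by mixing. It is also closed: only the first two moments of $x'$ matter, they are bounded when $\tau$ is, and every mean and covariance is realized by a finitely valued vector.

If (11) were impossible, separation would give $\ell\in\mathbb R$, $s,c\ge0$ and $\Gamma$ such that, for every deterministic $x'$,
$$2\ell\bar x'+s\,\mathbb E(a\cdot x')^2-c|x'|_p^2<\Gamma<2\ell\bar x+s\,\mathbb E(a^\circ\!\cdot x)^2-cb|x|_p^2 .$$
Taking $x'=0$ shows that $\Gamma>0$.

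Now take $x'=\rho\mathbb 1_A$ and use $\mathbb E(a\cdot\mathbb 1_A)^2\ge p(A)^2/h(A)$. The resulting quadratic inequality holds for every real $\rho$, so
$$p(A)\big(\ell^2/\Gamma+s/h(A)\big)\le c.$$
By (10), the right side of the separating inequality is at most $2\ell\bar x-\ell^2\bar x^2/\Gamma\le\Gamma$. This contradiction proves (11).

*E.4: Simulating all edge rounds.* Fix a strategy $(x_t)$ for IPW at edge rate $\eta_e/b$, with states $X_t$ and cost $C_u$. We construct a strategy for the competing scheme at rate $\eta_e$ whose cost is at most $C_u$ and whose states satisfy
$$\mathbb EX_t'=\mathbb EX_t,\qquad\operatorname{Var}X_t'\ge\operatorname{Var}X_t.\tag{12}$$

Assume (12) at time $t$, and let $\chi$ be the vector $\operatorname{Cov}(x_t,X_t)$. Set
$$\tilde x=\mathbb Ex_t+\chi\,\frac{X_t'-\mathbb EX_t'}{\operatorname{Var}X_t'}+N,$$
where $N$ is independent, centered and finitely valued, with covariance $\operatorname{Cov}(x_t)-\chi\chi^{\mathsf T}/\operatorname{Var}X_t'$. This matrix is positive semidefinite by (12) and Cauchy–Schwarz. If $\operatorname{Var}X_t'=0$, then $\chi=0$ and both fractions are omitted.

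The vector $\tilde x$ has the same first two moments as $x_t$, and $\mathbb E[X_t'\tilde x]=\mathbb E[X_tx_t]$. Draw $x_t'$ by applying (11) to the realized value of $\tilde x$, with fresh randomness. Then
$$\mathbb E\bar x_t'=\mathbb E\bar x_t,\qquad\mathbb E[X_t'\bar x_t']=\mathbb E[X_t\bar x_t],$$
$$\mathbb E(a\cdot x_t')^2\ge\mathbb E(a^\circ\!\cdot x_t)^2,\qquad\frac{\mathbb E|x_t'|_p^2}\alpha\le\frac{\mathbb E|x_t|_p^2}{\alpha/b}.$$
The first three relations give (12) at time $t+1$. The second and fourth show that the cost of the round has not increased.

*E.5: The backhaul.* For the IPW strategies, put
$$y_u=\bar p_u\mathbb EX^u,\qquad V_u=\frac{\bar p_u^2\operatorname{Var}X^u}{P_u},\qquad c_u=\frac{\bar p_uC_u}{\eta_g}-V_u .$$
Multiply the simulating strategy of cluster $u$ by a real number $\rho_u$, with $\rho_u=0$ outside a set $B$ of UAVs. This multiplies its output by $\rho_u$ and its cost by $\rho_u^2$.

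Let $h$ now denote the backhaul hitting probability. The clusters are independent of one another and of the backhaul, and $\mathbb Ea_u^2\ge\bar p_u^2/P_u$. By (12) and Cauchy–Schwarz, the second moment in (8) for the competing scheme is at least
$$\frac{(\sum_{u\in B}\rho_uy_u)^2}{h(B)}+\sum_{u\in B}\rho_u^2V_u .$$
Since that scheme is stable, (8) gives
$$\Big(\sum_{u\in B}\rho_uy_u\Big)^2\le h(B)\sum_{u\in B}\rho_u^2c_u .$$

Taking singletons shows that $c_u\ge0$, with $c_u>0$ when $y_u\ne0$. On the UAVs with $y_u\neq0$, put $p_u'=y_u^2/c_u$. The choice $\rho_u=y_u/c_u$ yields $p'(B)\le h(B)$. By (7),
$$\mathbb E\Big(\sum_u\frac{\bar p_u\xi_u}{P_u}X^u\Big)^2=\mathbb E\Big(\sum_u\frac{y_u\xi_u}{P_u}\Big)^2+\sum_uV_u\le b\sum_uc_u+\sum_uV_u\le\frac b{\eta_g}\sum_u\bar p_uC_u .$$
This is (8) for IPW at the rates $(\eta_e/b,\eta_g/b)$.

*E.6: Sharpness.* Fix $0<b'<b$ and a one-tier network with $\Lambda(a^\circ)>b'\Lambda^*$.

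First, place this network below a single UAV with a perfect backhaul. The optimal rule of Lemma 1, with $\eta_e\alpha_E\Lambda^*=1$ and $\eta_g=1$, is stable for every $\gamma$. For IPW at edge rate $\eta_e/b'$, the construction of Appendix B multiplies the mean-square distance by a fixed factor greater than one. By Lemma 2(ii), this can be repeated in every edge round. Hence IPW is unstable for large $\gamma$ at any fixed positive global rate.

Second, use the network as the backhaul, and give each UAV one device with a perfect link. For $\alpha=1$ we have $C_u=\mathbb E(X^u)^2$, so the optimal backhaul rule satisfies (8) at $\eta_g=1/\Lambda^*$. For IPW at any fixed positive edge rate, let $(x_u)$ attain $\Lambda(a^\circ)$, and use the constant strategy $x_u/\gamma$ in cluster $u$. Then $X^u=x_u$ and $C_u\to x_u^2$ as $\gamma\to\infty$. Thus (8) fails at the global rate $\eta_g/b'$ for large $\gamma$.

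### F. Proof of Corollary 1

A decoded packet carries more than the fraction $\theta/(1+\theta)$ of the power received on its RB. Hence at most $\lceil1/\theta\rceil$ packets are decoded per RB.

If exactly two UAVs share an RB, with received powers $I_1$ and $I_2$, then $\xi_1$ is increasing and $\xi_2$ is decreasing in the independent pair $(I_1,-I_2)$. Harris' inequality gives $\operatorname{Cov}(\xi_1,\xi_2)\le0$.

Let $Y_u\ge0$ be independent of one another and of the backhaul. Different RBs are independent. Within an RB, we use either the nonpositive covariance or Cauchy–Schwarz over the decoded packets. In both cases,
$$\mathbb E\Big(\sum_u\frac{\xi_uY_u}{P_u}\Big)^2\le\Big(\sum_u\mathbb EY_u\Big)^2+K\sum_u\frac{\mathbb EY_u^2}{P_u}.\tag{13}$$

For $G=E$ and $x\ge0$, take $Y_u=\sum_{k\in\mathcal K_u}p_kx_k\xi_k/P_k$. A set $A\subseteq\mathcal K_u$ reaches its UAV with probability $h(A)/P_u$, so (7) applies with $\lambda=P_u\Lambda^*$. This gives
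$$\frac{\mathbb EY_u^2}{P_u}\le b_1\Lambda^*\sum_{k\in\mathcal K_u}p_kx_k^2 .$$
The first term on the right of (13) is at most $\sum_kp_kx_k^2$, and $\Lambda^*\ge1$. This proves the first claim.

For the second claim, E.5 uses independence among the backhaul links only through (7). Since $\sum_up_u'\le1$ and $p_u'\le P_u$, inequality (13) with $Y_u=|y_u|$ gives the same bound with $1+K$ in place of $b$. ∎
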